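# Sparse Stochastic Composite Optimization with Sub-Gaussian Confidence under Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly convex Stochastic Composite Optimization (SCO) when the learner should return an exactly sparse solution. Zhang et al. (2014) showed that a final composite gradient mapping preserves the expected rate $O(G^2/(\lambda T))$ if the losses are smooth and their gradients are bounded by $G$. We remove both conditions and determine the dependence on the confidence level. Assume that the stochastic subgradients have second moment at most $G^2$ and covariance at most $\nu^2I$, and that $G$, $\nu$ and the strong convexity $\lambda$ are known. For a prescribed $\delta$ with $\lceil\log(4/\delta)\rceil\le T^{1/3}$, we give a one-pass algorithm whose excess risk is
$$O\Big(\frac{G^2+\nu^2\log(1/\delta)}{\lambda T}\Big)$$
with probability $1-\delta$. For $\delta\le1/8$, no estimator has a better rate in dimension at least $G^2/\nu^2$. The best earlier bounds we know of have $\sigma\nu$ in place of $\nu^2$, where $\sigma^2$ is the total variance. The output is a composite gradient mapping with the full regularizer, and under $\ell_1$ regularization we bound its number of non-zero entries. The main tool is an online filter for gradients, based on a log-determinant barrier.

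## Introduction

Sparse learning is commonly posed as the problem
$$\min_{w\in\mathcal W}\ \phi(w)=F(w)+\Psi(w),\qquad F(w)=\mathbb E_z f(w,z).\tag{1}$$
Here $f$ is a convex loss, $\Psi$ is a regularizer such as the $\ell_1$ norm or the trace norm, and the learner receives $T$ independent examples $z$.

Averaging the iterates of a stochastic method destroys their zeros. Zhang et al. (2014) therefore proposed a *sparse online-to-batch conversion*. Given an approximate solution $\bar w$, it averages fresh gradients into a vector $\bar g$ and returns
$$\widetilde w=\arg\min_{w\in\mathcal W}\ \langle\bar g,w\rangle+\frac1{2\tau}\|w-\bar w\|^2+\Psi(w),\tag{2}$$
with $\tau=1/L$. Their main theorem assumes that each loss is $G$-Lipschitz, $\lambda$-strongly convex and $L$-smooth. If an optimal method computes $\bar w$ and a fraction $\alpha$ of the data is kept for the conversion, it gives
$$\mathbb E\,\phi(\widetilde w)-\min\phi=O\Big(\frac{G^2}{(1-\alpha)\lambda T}+\frac{G^2}{\alpha LT}\Big).\tag{3}$$
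In their high probability version, the two terms carry factors $\log(\log T/\delta)$ and $\log^2(1/\delta)$. They left non-smooth losses for future work.

The order of (3) is optimal, but the confidence factors are not. For the mean of a Gaussian vector, $\log(1/\delta)$ multiplies only the largest variance $\nu^2$ in a single direction. This can be smaller than the total variance $\sigma^2$ by a factor equal to the dimension. A bound of this form is called *sub-Gaussian*. We obtain one for (1) from second moments alone.

Table 1 compares the leading terms. The closest results are those of Das et al. (2024) and Liu (2025) for clipped stochastic gradient descent (SGD). When $G\asymp\sigma$ and $\log(1/\delta)\asymp\sigma^2/\nu^2$, our bound is smaller than theirs by a factor of order $\sqrt{\log(1/\delta)}$.

**Table 1:** Leading term of $\lambda T$ times the error at confidence $1-\delta$. Das et al. measure the error by $\lambda\|w-w_*\|^2$, and the others by excess risk.

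| Result | Gradients | Setting | Leading term |
|---|---|---|---|
| Zhang et al. (2014) | bounded | smooth | $G^2\log(\log T/\delta)$ + conversion term |
| Harvey et al. (2019) | bounded | Lipschitz, $\Psi=0$ | $G^2\log(1/\delta)$ |
| Liu (2025) | finite variance | Lipschitz | $G^2+\sigma\nu\log(1/\delta)$ |
| Das et al. (2024) | finite variance | smooth, $\Psi=0$ | $\sigma^2+\sigma\nu\log(\log T/\delta)$ |
| **Theorem 2** | finite variance | Lipschitz | $G^2+\nu^2\log(1/\delta)$ |
| **Theorem 6** | finite variance | smooth | $\sigma^2+\nu^2\log(1/\delta)$ |

The product $\sigma\nu$ has a simple origin. Clipping at radius $R$ leads to a bias bound $\sigma\nu/R$ and a fluctuation bound $R\log(1/\delta)/T$. Balancing them gives a squared error of $\sigma\nu\log(1/\delta)/T$. The length of a gradient does not show whether it lines up with earlier large gradients, and large deviations come from such alignment. Our filter records the directions of the few large gradients it has accepted and becomes stricter in those directions.

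We place this filter inside a conversion whose output has the form (2). One conversion gives (3) without smoothness or bounded gradients (Theorem 1). Repeating it gives the sub-Gaussian rate (Theor. 2) with a sparsity guarantee (Theorem 3). We then prove a matching lower bound (Theorem 4), bound the time and memory (Theorem 5), and treat smooth risks that are not Lipschitz (Theorem 6).

## Related Work

We review three lines of work and identify the ideas we take from each.

### Sparse Stochastic Composite Optimization

Zhang et al. (2017) extend the conversion of Zhang et al. (2014), with emphasis on high probability bounds. Regularized dual averaging (Xiao 2010) also applies the full regularizer to an averaged gradient. Lee and Wright (2012) use this fact to prove identification of the active manifold, and Theorem 3 rests on the same mechanism.

For non-smooth losses, Lei et al. (2019) select a single iterate with the optimal rate. Zamani and Glineur (2023) analyze the last iterate through linearly decreasing steps and a moving comparator, and Liu and Zhou (2024) extend that method to SCO. The deterministic part of our Lemma 2 adapts their argument to dual averaging. Our restarts follow Hazan and Kale (2011).

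### Stochastic Optimization with High Confidence

For bounded gradients, Harvey et al. (2019) prove the rate $G^2\log(1/\delta)/(\lambda T)$. Under finite variance, high confidence can be obtained by truncation (Nazin et al. 2019) or by robust selection among repeated runs (Hsu and Sabato 2016; Davis et al. 2021). In those bounds the logarithm multiplies the total variance. Das et al. (2024) reduce its coefficient to $\sigma\nu$, and Liu (2025) obtains this coefficient for non-smooth problems.

Bartl and Mendelson (2022) obtain Gaussian-type guarantees by a batch tournament, under local Hessian and moment equivalence assumptions. We need neither assumption.

### Sub-Gaussian Mean Estimation

Lugosi and Mendelson (2019) showed that finite covariance suffices to estimate a mean at the sub-Gaussian rate, and Hopkins (2020) did so in polynomial time. Diakonikolas, Kane, and Pensia (2020) connect this rate with spectral filtering. These methods treat a batch with a common mean. In our problem the mean changes at every step, and a gradient must be judged before the next one is drawn.

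Our filter builds on the moving barrier of Batson, Spielman, and Srivastava (2012), which Srivastava and Vershynin (2013) applied to random vectors. The Gaussian change of measure in its analysis follows Catoni and Giulini (2018).

## Preliminary and Notation

The set $\mathcal W\subseteq\mathbb R^d$ is closed and convex, $\Psi$ is a finite convex function, and $\phi$ has a minimizer $w_*$ on $\mathcal W$. Write $\phi_*=\phi(w_*)$. Vector norms are Euclidean unless marked, and $C$ denotes an absolute constant that may change from line to line.

Given $w\in\mathcal W$ and a fresh example $z$, we compute a vector $g(w,z)$ whose mean $F'(w)$ is a subgradient of $F$ at $w$. We use two assumptions, with known constants.

**(A1)** For all $w\in\mathcal W$,
$$\mathbb E\|g(w,z)\|^2\le G^2,\qquad \operatorname{Cov}(g(w,z))\preceq\nu^2I,\qquad\|F'(w)\|\le M,$$
where $\nu,M\le G$. The first inequality implies the others with $\nu=M=G$.

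**(A2)** For all $w\in\mathcal W$, $\phi(w)-\phi_*\ge\frac\lambda2\|w-w_*\|^2$. We are also given $w_0\in\mathcal W$ with $\|w_0-w_*\|\le2M/\lambda$.

If $F$ is $\lambda$-strongly convex, then (A1) bounds the diameter of $\mathcal W$ by $2M/\lambda$, and (A2) holds with any $w_0$. Thus the hypotheses of Zhang et al. (2014) imply ours. If instead $\Psi$ is $\lambda$-strongly convex, its minimizer on $\mathcal W$ can serve as $w_0$, because then $\phi(w_0)-\phi_*\le M\|w_0-w_*\|$.

For $\delta\in(0,1)$, define
$$\ell=\lceil\log(4/\delta)\rceil,\qquad V(n)=G^2+\ell\nu^2+\ell M^2\min\{1,\ell^2/n\}.$$
Note that
$$V(n)\le2(G^2+\ell\nu^2)\qquad\text{if }\ell^3\le n\text{ or }M\le\nu.\tag{4}$$

## The Proposed Filtered Scheme for Sparse Learning

We describe the filter, then the conversion, and then the complete learning algorithm. All proofs are in the appendix.

### Filtering the Stochastic Gradients

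The filter keeps a positive semidefinite matrix $A$ and a barrier $\rho\ge1$ with $A\prec\rho I$. The closeness of $A$ to the barrier is measured by
$$h(\rho)=\operatorname{tr}\big[(\rho I-A)^{-1}-\rho^{-1}I\big],$$
which decreases continuously to zero as $\rho$ grows.

**Algorithm 1** Barrier Filter

> **Parameters:** $\ell$ and a scale $B$. **Initial state:** $A=0$, $\rho=1$.
>
> On receiving a gradient $g$ and a direction $e$ with $\|e\|\le1$:
> 1. If $\|g\|\le B/\ell$, call $g$ *small* and return it. Otherwise call it *large*.
> 2. Set $y=\sqrt\ell\,g/B$ and $q=y^\top(\rho I-A)^{-1}y+\ell\langle y,e\rangle^2$.
> 3. Accept $g$ if $q\le1/4$ and reject it if $q>1/2$. In between, either choice is allowed. On rejection, return $0$.
> 4. On acceptance, set $A\leftarrow A+yy^\top$. Then either keep $\rho$, which is allowed if $h(\rho)\le2\ell$, or raise it to a value with $\ell\le h(\rho)\le2\ell$. Return $g$.

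Since $q<1$ on acceptance, $A\prec\rho I$ is preserved. The slack in steps 3 and 4 permits approximate computation.

### Sparse Learning based on an Existing Solution

Without smoothness, gradients at $\bar w$ alone do not control the loss at the converted point. Algorithm 2 therefore evaluates each gradient at the current candidate.

**Algorithm 2** Filtered Sparse Conversion

> **Input:** $\bar w\in\mathcal W$, $\tau>0$, and $n\ge\ell$ fresh examples.
>
> Start Algorithm 1 with $B=\sqrt{nV(n)}$. Set $\tau_t=\tau(n+1-t)^2/n^2$, $\eta_t=\tau_t-\tau_{t+1}$, and $w_1=v_1=\bar w$.
>
> For $t=1,\dots,n$:
> 1. Let $e_t$ be the unit vector along $v_t-w_t$, or $0$ if $v_t=w_t$.
> 2. Let $\hat g_t$ be the output of the filter on $(g(w_t,z_t),e_t)$.
> 3. Set $w_{t+1}=\arg\min_{w\in\mathcal W}\frac12\|w-\bar w\|^2+\sum_{s\le t}\eta_s\big(\langle\hat g_s,w\rangle+\Psi(w)\big)$.
> 4. Set $v_{t+1}=v_t+(\eta_t/\tau_t)(w_{t+1}-v_t)$.
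>
> **Return:** $\widetilde w=w_{n+1}$.

Because $\sum_t\eta_t=\tau$, the output is exactly (2) with $\bar g=\tau^{-1}\sum_t\eta_t\hat g_t$.

**Theorem 1.** *Assume (A1), and fix $\bar w,u\in\mathcal W$, $\tau>0$ and $n\ge\ell$. With probability at least $1-\delta$, and also in expectation, the output of Algorithm 2 satisfies*
$$\phi(\widetilde w)-\phi_*\le2\big(\phi(u)-\phi_*\big)+\frac{\|u-\bar w\|^2}{\tau}+\frac{C\tau V(n)}n.$$

Taking $u=\bar w$, $\tau=1/L$, $n=\alpha T$ and $\delta=1/2$ gives (3). Here $L$ is any positive number, since no smoothness is assumed. For smaller $\delta$ in the range (4), the conversion costs $O((G^2+\nu^2\ell)/(\alpha LT))$.

### Sparse Learning based on Repeated Conversion

With $u=w_*$ and a large $\tau$, Theorem 1 shows that the conversion also reduces the error of its input. It can therefore serve as the learning algorithm itself.

**Algorithm 3** Sparse Learning by Repeated Conversion

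> **Input:** $w_0$ and $T\ge2\ell$ examples. Set $J=\lfloor\log_2(T/\ell)\rfloor$ and $w=w_0$.
>
> For $j=J,J-1,\dots,1$, replace $w$ by the output of Algorithm 2 with $\bar w=w$, $\tau=16/\lambda$ and $n_j=\lfloor T2^{-j}\rfloor$ fresh examples.
>
> **Return:** $\widetilde w=w$.

The following is our main result.

**Theorem 2.** *Assume (A1), (A2) and $T\ge2\ell$. With probability at least $1-\delta$, and also in expectation, Algorithm 3 satisfies $\phi(\widetilde w)-\phi_*\le CV(T)/(\lambda T)$. In particular, if $\ell\le T^{1/3}$ or $M\le\nu$, then*
$$\phi(\widetilde w)-\phi_*\le C\,\frac{G^2+\nu^2\log(4/\delta)}{\lambda T}.\tag{5}$$

Since $V(T)\le3\ell G^2$, the bound is never of worse order than the bounded-gradient results in Table 1. In the range (4), the expected rate $G^2/(\lambda T)$ holds with failure probability as small as $e^{-G^2/\nu^2}$.

As an example, take a linear predictor with the hinge loss and put a ridge term in $\Psi$. If the features have second moment matrix $S=\mathbb E xx^\top$, then (A1) holds with $G^2=\operatorname{tr}S$ and $\nu^2=M^2=\|S\|_{\rm op}$. So (5) holds for every $\ell\le T/2$, with no further condition on the features.

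The next theorem quantifies the sparsity of the output.

**Theorem 3.** *In the setting of Theorem 2, let $\Psi(w)=\beta\|w\|_1+\frac\gamma2\|w\|^2$ with $\beta>0$ and $\gamma\ge0$. Let $\mathcal W$ be $\mathbb R^d$ or a Euclidean ball centered at $0$, and put $\epsilon=C\sqrt{V(T)/T}$. With probability at least $1-\delta$, the bound of Theorem 2 holds together with the following.*

1. *$\|\widetilde w\|_0\le(M+\epsilon)^2/\beta^2$.*
2. *$[\widetilde w]_i=0$ whenever $|[F'(w)]_i|<\beta-\epsilon$ for all $w\in\mathcal W$ within distance $\epsilon/\lambda$ of $w_*$.*

*For matrices, with the trace norm in place of the $\ell_1$ norm, the first bound holds for the rank.*

The first bound tends to $M^2/\beta^2$, which is what the optimality conditions give for $w_*$. It is a worst-case bound, and $w_*$ may be sparser. If $F$ has an $L$-Lipschitz gradient, the second statement zeroes every coordinate with $|[\nabla F(w_*)]_i|<\beta-(1+L/\lambda)\epsilon$.

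The rate (5) is optimal even when sparsity is not required.

**Theorem 4.** *Let $0<\nu\le G$, $d\ge G^2/\nu^2$, $\delta\le1/8$ and $T\ge2\ell$. For every estimator there is a problem satisfying (A1) with $M=G$ and (A2), with quadratic losses and $\Psi=0$, on which its excess risk is at least $(G^2+\nu^2\ell)/(C\lambda T)$ with probability greater than $\delta$.*

### Computational Cost

Only about $\ell^2$ gradients per stage are large, and the filter needs only their approximate inner products. Its cost is therefore a small additive term.

**Theorem 5.** *In the setting of Theorem 2, let $k=\lceil2\ell^2+\log(2J/\delta)\rceil$. Algorithm 3 has a randomized implementation with $O(d)+\operatorname{poly}(k)$ words of memory. It uses at most one subgradient and one proximal mapping per example, and $O(dT)+d\operatorname{poly}(k)\log T$ further arithmetic operations. The high probability conclusions of Theorems 2 and 3 hold for it with probability at least $1-2\delta$.*

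### Smooth Risks without a Lipschitz Bound

For smooth risks, $G^2$ can be replaced by the total variance.

**Theorem 6.** *Let $F$ be $\lambda$-strongly convex with an $L$-Lipschitz gradient on $\mathcal W$. In place of (A1), suppose that $\operatorname{Cov}(g(w,z))$ always has trace at most $\sigma^2$ and largest eigenvalue at most $\nu^2\le\sigma^2$. Suppose that these constants, a radius $R$ and a point of $\mathcal W$ within distance $R$ of $w_*$ are known. Put $T_0=C_2(L^2/\lambda^2+\log^3(2T/\delta))$ for a large absolute constant $C_2$. If $T\ge2T_0$, a one-pass algorithm achieves, with probability at least $1-\delta$,*
$$\phi(\widetilde w)-\phi_*\le C\,\frac{\sigma^2+\nu^2\log(4/\delta)}{\lambda T}+\lambda R^2\Big(\frac{2T_0}T\Big)^3.$$

This algorithm restarts Algorithm 3 on intersections of $\mathcal W$ with shrinking balls. We do not claim Theorem 3 for it.

## Conclusions

A sparse online-to-batch conversion needs neither smooth losses nor bounded gradients. With a barrier filter and known second moment bounds, it attains the optimal sub-Gaussian rate in one pass for $\ell\le T^{1/3}$, and the same upper bound for all $\ell\le T/2$ when $M\le\nu$.

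Our results are theoretical, and the constants are not optimized. We have not determined whether the last term of $V(T)$ is needed when $\ell>T^{1/3}$ and $M>\nu$. Adapting to unknown $G$ and $\nu$ is also left open.

## Appendix

We write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability given everything before step $t$. A quantity determined by that history is called *predictable*.

### Analysis of the Filter

**Lemma 1.** *Let $n\ge\ell$ and $B^2=nV(n)$. Feed $(g_t,e_t)_{t\le n}$ to Algorithm 1. Suppose that $e_t$ is predictable and that, given the past, $g_t$ has mean $\mu_t$ and satisfies the three bounds in (A1). Put $\zeta_t=\hat g_t-\mu_t$, and let $b_t,b_t'\in[-1,1]$ be predictable. For each $r\ge1$, with probability at least $1-3e^{-r\ell}$,*
$$\sum_t\|\hat g_t\|^2\le Cr^2B^2,\qquad\sum_tb_t\langle\zeta_t,e_t\rangle\le CrB,\qquad\Big\|\sum_tb_t'\zeta_t\Big\|\le Cr^2B.$$

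*Proof.* The definition of $V(n)$ and the condition $\ell\le n$ give
$$nG^2\le B^2,\qquad n\ell\nu^2\le B^2,\qquad\ell M\le B.\tag{6}$$
Define $y_t=\sqrt\ell\,g_t/B$ for all $t$.

*Step 1: the test statistic is small on average.* We have $\mathbb E_t\|y_t\|^2\le\ell/n$, and Markov's inequality gives
$$\mathbb P_t(g_t\text{ is large})\le\min\{1,\ell^2/n\}.\tag{7}$$
Hence, for every unit vector $a$,
$$\mathbb E_t\big[\langle y_t,a\rangle^2\mathbf 1_{\rm large}\big]\le\frac{2\ell}{B^2}\big(\nu^2+M^2\min\{1,\ell^2/n\}\big)\le\frac2n.$$
Write $q_t=\|y_t\|^2/\rho+y_t^\top Py_t$, where
$$P=(\rho I-A)^{-1}-\rho^{-1}I+\ell e_te_t^\top.$$
This matrix is predictable and positive semidefinite, with trace at most $3\ell$. Therefore $\mathbb E_t[q_t\mathbf 1_{\rm large}]\le7\ell/n$.

Let $Z_t=\min\{4q_t,1\}$ if $g_t$ is large, and $Z_t=\|y_t\|^2$ if it is small. Then $Z_t\in[0,1]$ and $\mathbb E_tZ_t\le29\ell/n$. Since $e^x\le1+(e-1)x$ on $[0,1]$, we get $\mathbb E\exp(\sum_tZ_t)\le e^{50\ell}$. So the event
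$$\mathcal E=\Big\{\sum_tZ_t\le51r\ell\Big\}$$
has probability at least $1-e^{-r\ell}$.

A rejection forces $Z_t=1$. Thus each step rejects with conditional probability at most $29\ell/n$, and on $\mathcal E$ there are at most $51r\ell$ rejections.

*Step 2: the barrier stays bounded.* Consider the potential
$$\Phi=\ell\rho-\log\det(I-A/\rho).$$
Its two terms are non-negative, and initially $\Phi=\ell$. By the matrix determinant lemma, adding an accepted $y_ty_t^\top$ to $A$ increases $\Phi$ by
$$-\log\big(1-y_t^\top(\rho I-A)^{-1}y_t\big)\le2q_t\le Z_t.$$
Also $\partial\Phi/\partial\rho=\ell-h(\rho)$, and $\rho$ is raised only through values where $h(\rho)\ge\ell$. So raising $\rho$ does not increase $\Phi$.

On $\mathcal E$ we conclude that $\Phi\le52r\ell$. Since $\operatorname{tr}A\le-\rho\log\det(I-A/\rho)$, the final state satisfies
$$\|A\|_{\rm op}\le\rho\le52r,\qquad\operatorname{tr}A\le(52r)^2\ell.\tag{8}$$
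The first claim follows from $\sum_t\|\hat g_t\|^2\le(B^2/\ell)(\operatorname{tr}A+\sum_tZ_t)$.

*Step 3: the bias is small.* Let $\xi_t=g_t-\mu_t$, and let $\chi_t$ be $0$ on rejection and $1$ otherwise. Then
$$\zeta_t=\chi_t\xi_t-(1-\chi_t)\mu_t.$$
On $\mathcal E$, the terms $(1-\chi_t)\mu_t$ have total length at most $51r\ell M\le51rB$. It remains to treat $X_t=\frac\ell{2B}\chi_t\xi_t$.

We have $\mathbb E_t\chi_t\xi_t=-\mathbb E_t(1-\chi_t)\xi_t$. By the Cauchy–Schwarz inequality in each direction, this vector has length at most $\nu\sqrt{29\ell/n}$. With (6), we obtain for every unit vector $a$
$$\|\mathbb E_tX_t\|\le\frac{3\ell}n,\qquad\mathbb E_t\langle X_t,a\rangle^2\le\frac\ell{4n},\qquad\mathbb E_t\|X_t\|^2\le\frac{\ell^2}{4n}.\tag{9}$$

*Step 4: the directions $e_t$.* If $\chi_t=1$, then $|\langle g_t,e_t\rangle|\le B/\ell$, either because $g_t$ is small or because $q_t\le1/2$. So $|\langle X_t,e_t\rangle|\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and (9),
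$$\mathbb E\exp\Big(\sum_tb_t\langle X_t,e_t\rangle\Big)\le e^{4\ell}.$$
The sum is therefore at most $5r\ell$ with probability at least $1-e^{-r\ell}$. With Step 3, this proves the second claim.

*Step 5: all fixed directions at once.* Put $Y_t=b_t'X_t$, which also satisfies (9). Let $\psi(x)=x-(x-1)_+^2$. Then $e^{\psi(x)}\le1+x+x^2$ for all real $x$. For $x\le3/2$ this follows from $e^x\le1+x+x^2$, and for $x>3/2$ it follows from $\psi\le5/4$. Hence, for each fixed $\theta\in\mathbb R^d$, the variable
$$\Lambda(\theta)=\sum_t\Big[\psi(\langle\theta,Y_t\rangle)-\mathbb E_t\langle\theta,Y_t\rangle-\mathbb E_t\langle\theta,Y_t\rangle^2\Big]$$
satisfies $\mathbb Ee^{\Lambda(\theta)}\le1$.

Let $\pi_a$ be the Gaussian law $N(a,I/\ell)$. By Fubini's theorem and Markov's inequality, $\int e^\Lambda d\pi_0\le e^{r\ell}$ with probability at least $1-e^{-r\ell}$. On that event, Jensen's inequality gives, for all unit vectors $a$ simultaneously,
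$$\int\Lambda\,d\pi_a\le\log\int e^\Lambda d\pi_0+\mathrm{KL}(\pi_a\|\pi_0)\le r\ell+\ell/2.$$
By (9), the conditional expectations in $\Lambda$ integrate to at most $3\ell+\ell/4+\ell/4$ in total. Moreover,
$$\int(\langle\theta,Y_t\rangle-1)_+^2\,d\pi_a\le2(\langle a,Y_t\rangle-1)_+^2+\frac2\ell\|Y_t\|^2.$$
Therefore
$$\sum_t\langle a,Y_t\rangle\le5r\ell+2\sum_t(\langle a,Y_t\rangle-1)_+^2+\frac2\ell\sum_t\|Y_t\|^2.\tag{10}$$

By (6), $(\langle a,Y_t\rangle-1)_+$ vanishes unless $g_t$ is large and accepted. In that case it is at most $\frac{\sqrt\ell}2|\langle a,y_t\rangle|$. So on $\mathcal E$, (8) gives
$$\sum_t(\langle a,Y_t\rangle-1)_+^2\le\frac\ell4\,a^\top Aa\le13r\ell.$$
The first claim gives
$$\sum_t\|Y_t\|^2\le\frac{\ell^2}{2B^2}\Big(\sum_t\|\hat g_t\|^2+nM^2\Big)\le Cr^2\ell^2.$$
Maximizing (10) over $a$ yields $\|\sum_tY_t\|\le Cr^2\ell$. With Step 3, this proves the third claim. ∎

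### Analysis of the Conversion

**Lemma 2.** *Assume (A1), and fix $\bar w,u\in\mathcal W$ and $r\ge1$. For a large absolute constant $C_1$, put*
$$H=2(\phi(u)-\phi_*)+\frac{\|u-\bar w\|^2}\tau+\frac{C_1r^4\tau V(n)}n.$$
*With probability at least $1-3e^{-r\ell}$, Algorithm 2 satisfies the following.*

1. *$\phi(\widetilde w)-\phi_*\le H$.*
2. *For each $t\le n+1$ there is $u_t\in\mathcal W$ with $\phi(u_t)-\phi_*\le H$ and $\|u_t-w_t\|^2\le2\tau H$.*
3. *$\|\bar g-\tau^{-1}\sum_t\eta_tF'(w_t)\|\le Cr^2\sqrt{V(n)/n}$.*

*Proof. Step 1: one iteration.* Let
$$Q_t(w)=\tfrac12\|w-\bar w\|^2+\sum_{s<t}\eta_s\big(\langle\hat g_s,w\rangle+\Psi(w)\big),\qquad D_t(w)=Q_t(w)-Q_t(w_t).$$
The function $D_t$ is convex, vanishes at $w_t$, and is at least $\frac12\|w-w_t\|^2$ on $\mathcal W$. By definition,
$$D_{t+1}(w)=D_t(w)-D_t(w_{t+1})+\eta_t\big[\langle\hat g_t,w-w_{t+1}\rangle+\Psi(w)-\Psi(w_{t+1})\big].$$
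Put $\zeta_t=\hat g_t-F'(w_t)$. Since $F$ is convex and $M$-Lipschitz on $\mathcal W$,
$$\langle\hat g_t,w-w_{t+1}\rangle\le\langle\zeta_t,w-w_t\rangle+F(w)-F(w_{t+1})+(M+\|\hat g_t\|)\|w_{t+1}-w_t\|.$$
Combining these facts with Young's inequality gives, for $w\in\mathcal W$,
$$\eta_t\big(\phi(w_{t+1})-\phi(w)\big)+D_{t+1}(w)\le D_t(w)+\eta_t^2(M^2+\|\hat g_t\|^2)+\eta_t\langle\zeta_t,w-w_t\rangle.\tag{11}$$

*Step 2: a moving comparator.* Set $u_1=u$ and
$$u_{t+1}=\frac{\tau_{t+1}}{\tau_t}u_t+\frac{\eta_t}{\tau_t}w_{t+1}.$$
Then $u_t\in\mathcal W$ and $u_{n+1}=\widetilde w$. The sequence $v_t$ obeys the same recursion starting from $\bar w$, so
$$u_t-w_t=(v_t-w_t)+\frac{\tau_t}\tau(u-\bar w).\tag{12}$$
The first part points along $e_t$, which the filter is given. The second has an unknown but fixed direction. Lemma 1 controls the noise along both.

Define $H_t=\phi(u_t)-\phi_*+D_t(u_t)/\tau_t$ for $t\le n$, and $H_{n+1}=\phi(\widetilde w)-\phi_*$. By convexity,
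$$\phi(u_{t+1})-\phi(u_t)\le\frac{\eta_t}{\tau_t}\big(\phi(w_{t+1})-\phi(u_t)\big),\qquad D_{t+1}(u_{t+1})\le\frac{\tau_{t+1}}{\tau_t}D_{t+1}(u_t).$$
Apply (11) at $w=u_t$, divide by $\tau_t$ and use (12). For $t=n$, drop the non-negative term $D_{n+1}(u_n)$. We obtain
$$H_{t+1}\le H_t+\frac{\eta_t^2}{\tau_t}(M^2+\|\hat g_t\|^2)+\frac{\eta_t\|v_t-w_t\|}{\tau_t}\langle\zeta_t,e_t\rangle+\frac{\eta_t}\tau\langle\zeta_t,u-\bar w\rangle.\tag{13}$$

*Step 3: stopping.* Let $N$ be the first $t\le n+1$ with $H_t>H$, and let $N=\infty$ if there is none. The event $\{t<N\}$ is predictable. Since $H=2H_1+C_1r^4\tau B^2/n^2$, we have $N>1$ and $\|u-\bar w\|\le\sqrt{2\tau H}$.

The weights satisfy $\eta_t\le2\sqrt{\tau\tau_t}/n\le2\tau/n$. For $t\le n$ with $t<N$, we have $\|u_t-w_t\|\le\sqrt{2\tau_tH}$. Then (12) gives $\|v_t-w_t\|\le2\sqrt{2\tau_tH}$. So the predictable numbers
$$b_t=\mathbf 1_{\{t<N\}}\frac{n\eta_t\|v_t-w_t\|}{6\tau_t\sqrt{\tau H}},\qquad b_t'=\mathbf 1_{\{t<N\}}\frac{n\eta_t}{2\tau}$$
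lie in $[0,1]$.

Work on the event of Lemma 1 for these sequences. If $N\le n+1$, summing (13) over $t<N$ gives
$$H_N\le H_1+\frac{Cr^2\tau B^2}{n^2}+\frac{Cr^2B\sqrt{\tau H}}n\le H_1+\frac H2+\frac{C'r^4\tau B^2}{n^2},$$
where $C'$ does not depend on $C_1$. For $C_1\ge2C'$, the right side is at most $H$, a contradiction.

Hence $N=\infty$, which gives claims 1 and 2. Claim 3 is then the last bound of Lemma 1 multiplied by $2/n$. ∎

### Proof of Theorem 1

Lemma 2 with $r=1$ gives the high probability statement, since $3e^{-\ell}\le\delta$. The algorithm does not depend on $r$, so the lemma gives a tail bound for every $r\ge1$. Integrating that bound gives the statement in expectation, because $\int_1^\infty r^3e^{-r}dr<\infty$. ∎

### Proof of Theorem 2

The stages use at most $T$ examples in total, and each has $n_j\ge\ell$. Apply Lemma 2 to stage $j$, conditionally on the earlier stages, with $u=w_*$ and $r=j$. All these applications succeed except with probability at most
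$$\sum_{j\ge1}3e^{-j\ell}=\frac{3e^{-\ell}}{1-e^{-\ell}}\le\delta.$$

Let $H^{(j)}$ be the value of $H$ in stage $j$, and put $H^{(J+1)}=2M^2/\lambda$. By (A2) and $\tau=16/\lambda$, the input $\bar w$ of stage $j$ satisfies $\|\bar w-w_*\|^2/\tau\le H^{(j+1)}/8$. Also $n_j\ge T2^{-j-1}$ and $V(n_j)\le(T/n_j)V(T)$. Therefore
$$H^{(j)}\le\frac{H^{(j+1)}}8+Cj^44^j\frac{V(T)}{\lambda T}.$$
Since $\sum_jj^42^{-j}<\infty$ and $2^{-J}\le2\ell/T$,
$$H^{(1)}\le\Big(\frac{2\ell}T\Big)^3\frac{2M^2}\lambda+\frac{CV(T)}{\lambda T}\le\frac{CV(T)}{\lambda T}.\tag{14}$$
The last step uses $\ell^2/T^2\le\min\{1,\ell^2/T\}$. This proves the high probability bound.

By Theorem 1, the expected excess risks of the stages satisfy the same recursion, which proves the bound in expectation. Finally, (5) follows from (4). ∎

### Proof of Theorem 3

Work on the event in the preceding proof, and consider the last stage. By (14), claim 2 of Lemma 2 and (A2), all its iterates lie within $C\sqrt{V(T)/T}/\lambda$ of $w_*$. This includes $\bar w$ and $\widetilde w$.

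Put $s=\bar g+(\widetilde w-\bar w)/\tau$, and choose the constant in $\epsilon$ large enough. By claim 3 of Lemma 2, $s$ is within $\epsilon$ of a convex combination of vectors $F'(w_t)$ with $\|w_t-w_*\|\le\epsilon/\lambda$. In particular, $\|s\|\le M+\epsilon$.

The optimality condition for (2) reads $-s\in\beta\,\partial\|\widetilde w\|_1+c\,\widetilde w$ for some $c\ge0$. So $|[s]_i|\ge\beta$ whenever $[\widetilde w]_i\ne0$, and both statements follow.

For the trace norm, the same condition shows that $s$ has at least $\operatorname{rank}(\widetilde w)$ singular values of size $\beta$ or more. ∎

### Proof of Theorem 4

We use two standard constructions from mean estimation, the first as in Devroye et al. (2016). Let $f(w,z)=\frac\lambda2\|w\|^2-\langle z,w\rangle$. In both constructions $w_*=\mathbb Ez/\lambda$ lies in $\mathcal W$, so the excess risk is $\frac\lambda2\|w-w_*\|^2$.

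*The confidence term.* Use only one coordinate. Put $p=\log(1/(4\delta))/(2T)\le1/4$ and $\mathcal W=[0,\nu\sqrt p/\lambda]$. Under the first distribution, $z=0$. Under the second, $z=\nu/\sqrt p$ with probability $p$, and $z=0$ otherwise. Both satisfy (A1), and their minimizers are the two endpoints of $\mathcal W$.

The all-zero sample has probability at least $(1-p)^T\ge e^{-2pT}=4\delta$ under both. Given this sample, there is an endpoint from which the output is at distance at least $\nu\sqrt p/(2\lambda)$ with probability at least $1/2$. For the corresponding distribution, the excess risk is at least
$$\frac{\nu^2p}{8\lambda}\ge\frac{\nu^2\ell}{C\lambda T}$$
with probability at least $2\delta$.

*The second moment term.* Put $s^2=G^2/(2d)$, $a=s/(2\sqrt T)$ and $\mathcal W=[-a/\lambda,a/\lambda]^d$. Draw $\theta$ uniformly from $\{\pm a\}^d$ and let $z\sim N(\theta,s^2I)$. Each of these problems satisfies (A1).

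Any estimate of the sign of $\theta_i$ is wrong with probability at least $\mathbb P(N(0,1)>1/2)>1/4$. So at least $d/8$ signs of the output are wrong with probability at least $1/7>\delta$. When this happens, the excess risk is at least $a^2d/(16\lambda)=G^2/(128\lambda T)$. Some fixed $\theta$ does at least as badly as the average.

The larger of the two lower bounds proves the theorem. ∎

### Proof of Theorem 5

Apart from the filter, the algorithm stores $O(1)$ vectors. The implementation aborts if a stage contains more than $k$ large gradients.

*Approximate inner products suffice.* Let the columns of $Y$ be the $m\le k$ accepted vectors $y$, and let $K=Y^\top Y$. Then
$$y^\top(\rho I-A)^{-1}y=\frac{\|y\|^2+(Y^\top y)^\top(\rho I-K)^{-1}(Y^\top y)}\rho,\qquad h(\rho)=\operatorname{tr}(\rho I-K)^{-1}-\frac m\rho.$$
Each acceptance raises $\Phi$ by at most $1$, so $1\le\rho\le k+1$. We compute $\|y\|$ and $\langle y,e\rangle$ exactly, and reject at once if $\|y\|^2>\rho/2$. All remaining inner products are then at most $k+1$ in absolute value.

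Before an update, $h(\rho)\le2\ell$ gives $\|(\rho I-A)^{-1}\|_{\rm op}\le2\ell+1$. An acceptance at most doubles this norm, and raising $\rho$ lowers it. The same bounds hold for $K$, which has the same non-zero eigenvalues as $A$.

By the resolvent identity, inner products accurate to $1/\operatorname{poly}(k)$ therefore give estimates $\hat q$ and $\hat h$ with error less than $1/8$. We accept if $\hat q\le3/8$. We keep $\rho$ if $\hat h\le7\ell/4$, and otherwise raise it until $\hat h\in[5\ell/4,7\ell/4]$. With accurate inner products this takes $O(\log k)$ bisection steps, and we abort if it does not. All these choices are allowed by Algorithm 1.

*Sketching.* We use the following result of Clarkson and Woodruff (2009). For $\varepsilon,\delta'\in(0,1/2)$, let $\Pi$ have $m'=\lceil C\varepsilon^{-2}\log(1/\delta')\rceil$ rows and $\lceil C\log(1/\delta')\rceil$-wise independent uniform entries $\pm1/\sqrt{m'}$. Then, for fixed vectors $a$ and $b$,
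$$|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|\le\varepsilon\|a\|\|b\|$$
with probability at least $1-\delta'$.

Draw a new $\Pi$ in each stage, with $\varepsilon=1/\operatorname{poly}(k)$ and $\delta'=\delta4^{-k}/(2J)$. Store only its seed and the vectors $\Pi y$. This takes $\operatorname{poly}(k)$ words, and each large gradient costs $d\operatorname{poly}(k)$ operations.

*Adaptivity.* The gradients may depend on $\Pi$ through earlier decisions. Fix the input point and the examples of a stage. The $i$-th large gradient is then determined by the decisions on the preceding $i-1$ large gradients. So the first $k$ large gradients belong to a set of at most $2^k$ vectors that does not depend on $\Pi$. A union bound shows that all their inner products are accurate, except with probability $\delta/(2J)$.

Finally, consider the run in which the exact filter takes over as soon as the implementation would abort or make a disallowed choice. Given the sketches, this run is an instance of Algorithm 3, so Theorems 2 and 3 apply to it. By (7), each of its stages has more than $k$ large gradients with probability at most $e^{(e-1)\ell^2-k}\le\delta/(2J)$. The two runs therefore coincide except with probability $\delta$. ∎

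### Proof of Theorem 6

Put $W=\sigma^2+\ell\nu^2$ and $J'=\lfloor\log_2(T/T_0)\rfloor$. For a large absolute constant $C_3$, define
$$\varepsilon_j=8^j\Big(\frac{C_3W}{\lambda T}+\lambda R^28^{-J'}\Big).$$
We run rounds $j=J',\dots,1$, giving round $j$ a budget of $n_j=\lfloor T2^{-j}\rfloor$ examples. Suppose it starts at a point $c$ with $\frac\lambda2\|c-w_*\|^2\le\varepsilon_j$, as the first round does. We show that it ends with excess risk at most $\varepsilon_{j-1}$, except with probability $\delta2^{-j}$.

First draw $O(\ell+j)$ gradients at $c$. Each is within $2\sigma$ of $\nabla F(c)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $\delta2^{-j-1}$. Let $b$ be one of these gradients that is within $4\sigma$ of more than half of them. Then $\|b-\nabla F(c)\|\le6\sigma$. This is the classical robust selection used by Hsu and Sabato (2016).

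Next apply Algorithm 3, with failure probability $\delta2^{-j-1}$, to the decomposition
$$\phi=(F-\langle b,\cdot\rangle)+(\Psi+\langle b,\cdot\rangle).$$
Use as domain the part of $\mathcal W$ within distance $\sqrt{2\varepsilon_j/\lambda}$ of $c$, which contains $w_*$. On this domain (A1) holds with
$$M=6\sigma+L\sqrt{2\varepsilon_j/\lambda},\qquad G^2=M^2+\sigma^2,$$
and (A2) holds by strong convexity.

For large $C_2$, at least $n_j/2$ examples remain, and this number exceeds $\lceil\log(2^{j+3}/\delta)\rceil^3$. So (5) bounds the excess risk by
$$C\Big(\frac{L^2}{\lambda^2T_0}\varepsilon_j+\frac{j2^jW}{\lambda T}\Big)\le\frac{\varepsilon_j}8=\varepsilon_{j-1},$$
provided $C_2$ and $C_3$ are large enough. Strong convexity then gives the starting condition for the next round.

With probability at least $1-\delta$, the final excess risk is at most $\varepsilon_0$. Since $8^{-J'}\le(2T_0/T)^3$, this is the stated bound. ∎
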